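# Duality in MIP by Homogenization

Claude

*Autonomous unpublished manuscript*

**A Short Proof of the Price Function Theorem for Branch-and-Cut**

## Abstract

This paper concerns a theorem of Pachkova (2005) on duality in mixed integer programming (MIP). Suppose that a MIP problem has an optimal solution, and that branch-and-cut, with cuts generated by superadditive functions, solves it with finitely many terminating subproblems. Then some optimal dual price function is a maximum of one term per subproblem. Each term is an affine function plus a nonnegative combination of that subproblem's cut functions.

A shorter proof is given under the same assumptions. Each subproblem is made homogeneous, and one application of Farkas' lemma produces its term, whether or not the subproblem is feasible. All terms take the primal optimal value at the given right hand side, so optimality is immediate.

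## 1 Introduction

In integer programming, price functions take the place of the dual variables of linear programming (LP). Wolsey (1981) described the functions generated by cutting planes and by branch-and-bound for pure integer problems. Pachkova (2005, Theorem 3.3) obtained a common generalization for MIP problems solved by branch-and-cut. Güzelsoy and Ralphs (2007) also give a dual function for branch-and-cut.[^1]

These constructions start from the LP duals of the terminating subproblems. In Pachkova's proof, a feasible subproblem contributes an optimal dual solution. An infeasible one needs a dual ray, a dual feasible solution to add it to, and a limit argument for the step length. Dual feasibility is then checked for both constructions, with explicit multipliers for the branching bounds. Finally, the subproblem containing the optimum is singled out. Recent work of Deza et al. (2026), on pure branch-and-bound with bounded variables, avoids multipliers for the bounds but still treats infeasible nodes separately.

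The proof below has a single construction. It fixes the value of each term in advance and obtains the coefficients from a homogeneous system of inequalities. No dual LP is formed, and it is never asked whether a subproblem is feasible. The only result quoted is Farkas' lemma.

The tools are classical. Homogenizing the terms of a disjunction, and controlling empty terms through recession directions, come from disjunctive programming; see Balas (1979) and Blair and Jeroslow (1978). Reading a search tree as a proof of a bound is the viewpoint of Dawande and Hooker (2000), and Kelley et al. (2025) use Farkas multipliers at the leaves to generate cuts. The contribution here is the short derivation of Pachkova's theorem with these tools.

[^1]: The accounts of Güzelsoy and Ralphs (2007), Balas (1979) and Blair and Jeroslow (1978) are given from memory. No proof below depends on them.

## 2 MIP Problems

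Let $S=\mathbb Z^n_+\times\mathbb R^m_+$. The primal problem is

$$
(P_{MIP})\qquad \max\{cx+dy \;:\; Ax+By\le b,\ (x,y)\in S\},
\tag{1}
$$

where $A\in\mathbb R^{k\times n}$, $B\in\mathbb R^{k\times m}$, $b\in\mathbb R^k$, $c\in\mathbb R^n$ and $d\in\mathbb R^m$. The data need not be rational and the variables need not be bounded. Throughout, (1) is assumed to have an optimal solution $(x^*,y^*)$, with value $z^*$.

## 3 Mixed Integer Duality

Write $\mathfrak F$ for the class of nondecreasing functions $\mathbb R^k\to\mathbb R$. The dual of (1) is

$$
\min\{F(b)\;:\;F\in\mathfrak F,\ \ F(Ax+By)\ge cx+dy\ \text{ for all }(x,y)\in S\}.
\tag{2}
$$

Every feasible $F$ satisfies $F(b)\ge F(Ax^*+By^*)\ge z^*$. Hence a feasible $F$ with $F(b)\le z^*$ is optimal.

We use Farkas' lemma in its homogeneous form.

**Farkas' lemma** (Farkas (1902)). *Let $\ell,\ell_1,\dots,\ell_p$ be linear forms on a finite-dimensional real vector space. If $\ell\ge0$ at every point where $\ell_1\ge0,\dots,\ell_p\ge0$, then $\ell$ is a nonnegative linear combination of $\ell_1,\dots,\ell_p$.*

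### 3.1 Cutting Plane Framework

Let $\mathfrak H$ consist of the functions $G\in\mathfrak F$ such that $G(0)=0$, $G(q)+G(q')\le G(q+q')$ for all $q,q'$, and $\overline G(q)=\lim_{\epsilon\searrow0}G(\epsilon q)/\epsilon$ exists and is finite for all $q$. The cut generated by $G\in\mathfrak H$ is

$$
L_G(x,y):=\sum_{j=1}^nG(A_{.j})\,x_j+\sum_{j=1}^m\overline G(B_{.j})\,y_j\ \le\ G(b).
\tag{3}
$$

The Gomory cuts in Pachkova's theorem have this form. So does the $i$'th row of $Ax+By\le b$, which is generated by the coordinate function $G(q)=q_i$. Rows and cuts can therefore be treated alike.

We need the standard inequality behind the validity of these cuts (see Nemhauser and Wolsey (1988)):

$$
L_G(x,y)\le G(Ax+By)\qquad\text{for all }(x,y)\in S.
\tag{4}
$$

To prove it, write $Ax+By$ as the sum of $x_j$ copies of each $A_{.j}$ and $N$ copies of each $y_jB_{.j}/N$. Superadditivity gives

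$$
G(Ax+By)\ \ge\ \sum_j x_j\,G(A_{.j})+\sum_j N\,G(y_jB_{.j}/N),
$$

and the right hand side tends to $L_G(x,y)$ as $N\to\infty$.[^2]

[^2]: Pachkova (2005) passes through $G(By)\ge\sum_jG(B_{.j})y_j$, which can fail for fractional $y$. Take $G(a)=\lfloor a\rfloor+\max(0,2(a-\lfloor a\rfloor)-1)$, $B=1$ and $y=1/2$. The argument above avoids that step.

### 3.2 Branch-and-Cut Framework

An LP based branch-and-cut algorithm solves the LP relaxation of (1) to optimality, and then adds cuts and branches. Its terminating subproblems are linear programs

$$
(P_t)\qquad \max\{cx+dy\;:\;L_G(x,y)\le G(b)\ \ (G\in\mathcal G_t),\ \ x\in X_t,\ y\ge0\},\qquad t=1,\dots,r.
$$

The list $\mathcal G_t$ consists of the $k$ coordinate functions and the functions $G^t_1,\dots,G^t_{\delta(t)}\in\mathfrak H$ of the $\delta(t)\ge0$ cuts in the subproblem. The box $X_t=\{x\in\mathbb R^n_+:g^t\le x\le h^t\}$ records the branching bounds. An infinite upper bound is omitted wherever it occurs.

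A completed run has the following properties.

- **(T1)** The boxes $X_1,\dots,X_r$ cover $\mathbb Z^n_+$, because branching discards no integer vector.
- **(T2)** Every feasible point of every $(P_t)$ satisfies $cx+dy\le z^*$. This is the termination rule, whether a node is closed by integrality, by bound or by infeasibility.
- **(T3)** If $x,y\ge0$ and $Ax+By\le0$, then $cx+dy\le0$. Otherwise the LP relaxation would be unbounded in the direction $(x,y)$.

### 3.3 MIP Duality in Branch-and-Cut Framework

The following is Theorem 3.3 of Pachkova (2005), with a normalization added in the last sentence.

**Theorem 3.1** *Suppose that $(P_{MIP})$ has an optimal solution, and that branch-and-cut ends with finitely many terminating subproblems $(P_t)$, $t=1,\dots,r$, whose cuts are generated by $G^t_1,\dots,G^t_{\delta(t)}\in\mathfrak H$. Then the dual (2) has an optimal solution*

$$
F(q)=\max_{t=1,\dots,r}\Big(\pi^tq+\alpha^t+\sum_{s=1}^{\delta(t)}\tilde\pi^t_s\,G^t_s(q)\Big),
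\qquad \alpha^t\in\mathbb R,\ \ \pi^t\in\mathbb R^k_+,\ \ \tilde\pi^t\in\mathbb R^{\delta(t)}_+ .
\tag{5}
$$

*The coefficients can be chosen so that each of the $r$ terms equals $z^*$ at $q=b$.*

**Proof**

Fix $t$, and multiply the constants in the constraints of $(P_t)$ by a new variable $\tau$:

$$
\tau G(b)-L_G(x,y)\ge0\qquad(G\in\mathcal G_t),
\tag{6}
$$

$$
x-\tau g^t\ge0,\qquad \tau h^t-x\ge0,\qquad x,y,\tau\ge0 .
\tag{7}
$$

Every real solution of (6) and (7) satisfies $\tau z^*-cx-dy\ge0$. For $\tau>0$ this is (T2) applied to $(x,y)/\tau$, and for $\tau=0$ it is (T3). By Farkas' lemma, $\tau z^*-cx-dy$ is a nonnegative combination of the left hand sides of (6) and (7). Let $\lambda_G\ge0$ be the coefficients belonging to (6), and put

$$
F_t(q):=z^*+\sum_{G\in\mathcal G_t}\lambda_G\big(G(q)-G(b)\big).
$$

This function is nondecreasing, has the form of the $t$'th term in (5), and satisfies $F_t(b)=z^*$.

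Let $(x,y)\in S$ with $x\in X_t$. The point $(x,y,1)$ satisfies (7). Evaluating the combination there, and then using (4), gives

$$
z^*-cx-dy\ \ge\ \sum_{G\in\mathcal G_t}\lambda_G\big(G(b)-L_G(x,y)\big)\ \ge\ z^*-F_t(Ax+By).
$$

Thus $F_t(Ax+By)\ge cx+dy$. By (T1), $F=\max_tF_t$ is feasible for (2). It is optimal because $F(b)=z^*$. $\square$

### 3.4 Scope of the Proof

The proof is complete. The remarks below show that the shortening loses nothing.

**The two pure methods.** Without cuts, (5) is a maximum of nondecreasing affine functions, which is the price function of branch-and-bound. Without branching, $r=1$, $X_1=\mathbb R^n_+$, and $(x,y,0)$ also satisfies (7). Evaluating the combination there shows that $F-\alpha^1$ is feasible. Since $\alpha^1=F(0)\ge0$ and $F$ is optimal, $\alpha^1=0$. Hence $F\in\mathfrak H$, which is the superadditive price function of the cutting plane method.

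**The LP prices.** In the construction of $F_t$, the number $z^*$ may be replaced by any real $\zeta_t\le z^*$ that bounds the objective of $(P_t)$ from above. The resulting $F$ is feasible and has $F(b)\le z^*$, so it is again optimal. If $(P_t)$ is feasible and $\zeta_t$ is its optimal value, the Farkas coefficients are exactly the optimal dual solutions of $(P_t)$, together with their slacks. The prices computed by the algorithm can therefore still be used.

**Cuts derived from branching bounds.** Given (T1)–(T3), the proof applies to any linear cut $L(x,y)\le G(b)$ such that $G\in\mathfrak F$ and $L(x,y)\le G(Ax+By)$ for all $(x,y)\in S$ with $x\in X_t$. For example, let a function $\widehat G$ of class $\mathfrak H$, in a higher dimension, generate a cut from the original rows, from earlier cuts with functions $G_1,\dots,G_{s-1}$, and from bounds $Dx\le e$ valid on $X_t$. Then

$$
G_s(q)=\widehat G\big(q,G_1(q),\dots,G_{s-1}(q),e\big)
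$$

qualifies, by (4) for the enlarged system, monotonicity and induction on $s$. Güzelsoy and Ralphs (2007) use a recursive representation of this kind.

**Property (T3) is not an extra assumption.** It holds once the first LP has been solved to optimality. For cuts in $\mathfrak H$ it also follows from (T1) and (T2), so the theorem holds even if a run is described by its terminating subproblems alone.

Indeed, let $x,y\ge0$ and $Ax+By\le0$. For a positive integer $N$ put $x^N=x^*+\lfloor Nx\rfloor$ and $y^N=y^*+Ny$. Then $Ax^N+By^N\le b'$, where $b'_i=b_i+\sum_j|A_{ij}|$. By (4), $L_G(x^N,y^N)\le G(b')$ for every $G\in\mathfrak H$. Dividing by $N$ and letting $N\to\infty$ gives $L_G(x,y)\le0$. Since also $L_G(x^*,y^*)\le G(b)$, the point $(x^*+Nx,y^N)$ satisfies every row and every cut.

For large $N$, the coordinate $x^N_j$ exceeds every finite $h^t_j$ whenever $x_j>0$. A box containing $x^N$ then also contains $x^*+Nx$. Now (T2) gives $z^*+N(cx+dy)\le z^*$, which is (T3).

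**The role of Farkas' lemma.** Take $n=0$, $r=1$ and no cuts. The theorem then gives $\pi\ge0$ with $\pi B\ge d$ and $\pi b\le z^*$, which is LP strong duality. Every proof must therefore quote or reprove a result of that strength, and the one above quotes nothing more.

## 4 Summary

For a MIP problem with an optimal solution, a finite branch-and-cut run with cuts in $\mathfrak H$ yields the optimal price function

$$
F(q)=z^*+\max_{t=1,\dots,r}\ \sum_{G\in\mathcal G_t}\lambda^t_G\big(G(q)-G(b)\big),\qquad\lambda^t_G\ge0 .
$$

The multipliers come from Farkas' lemma applied to each homogenized subproblem. Dual feasibility is one chain of inequalities, and optimality is read off at $q=b$. The separate construction for infeasible subproblems is replaced by the one-line check at $\tau=0$.
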